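# Near-Minimax Diffusion Index Forecasts in Polynomial Time When a Fixed Share of the Predictors Violates the Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component forecasts can deteriorate when the panel contains series that do not fit the factor model. We determine, up to logarithmic factors, how much of this loss is unavoidable. The data are sub-Gaussian and geometrically β-mixing, and the number of predictors $p$ is polynomial in the sample size $T$. An unknown set of predictors follows an approximate $K$-factor model, whose strength remains at least $\lambda$ after a small fixed share of the panel is deleted. The other predictors, possibly the majority, have bounded variances and arbitrary correlations. When the predictable part of the target is linear in the factors, a polynomial-time procedure forecasts it with squared error of order
$$\frac KT+\frac1\lambda+\frac1\lambda\sqrt{\frac pT}+\frac1T\Big(\frac p\lambda\Big)^{2/3}$$
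up to logarithmic factors. No estimator of a linear forecasting rule has a better worst-case rate, even if only one percent of the series violate the model.

## 1 Introduction

Diffusion index forecasting compresses a large panel into a few principal components and regresses the target on them (Stock and Watson, 2002). Its theory usually assumes that every series obeys the same approximate factor model. Real panels are assembled with no such guarantee, and Boivin and Ng (2006) found that forecasts can improve when most of the series are discarded.

Brownlees, Guðmundsson and Wang (2024) prove an oracle inequality for principal component regression (PCR) when the $K$ leading eigenvalues are of order $p^\alpha$ and the others are bounded. For fixed $K$ and $p=T^{r_p}$ they require, among other conditions, $r_p(1-\alpha)<1$. They read this restriction as support for the finding of Boivin and Ng. Their result leaves open whether the damage is caused by PCR or by the data, and what happens when the additional series fall outside the model.

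Here we study a panel in which a fixed but unknown share of the series obeys the factor model and the correlations of the rest are unrestricted. Let $\{(Y_t,X_t')'\}_{t=1}^T$ be stationary with mean zero and $X_t\in\mathbb R^p$. Define
$$R(\theta)=\mathbb E(Y_t-\theta'X_t)^2,\qquad R^*=R(\theta^*)=\min_\theta R(\theta).$$
An estimator $\hat\theta$ is judged by $R(\hat\theta)$. This equals the conditional risk at time $T+1$ for independent data, and also under Assumption 2(ii) of Brownlees et al. (2024). For $K$ factors of strength $\lambda$, our results are expressed through
$$\psi(K,\lambda)=\frac KT+\frac1\lambda+\frac1\lambda\sqrt{\frac pT}+\frac1T\Big(\frac p\lambda\Big)^{2/3}.\tag{1}$$

We propose *filtered PCR*, which alternates between extracting indices and deleting series whose residuals remain too correlated with the panel. Suppose the data are sub-Gaussian and mixing, the loadings are spread over a fixed share of the series, and the target is linear in the factors up to unpredictable noise. Then filtered PCR attains (1) up to logarithmic factors, in polynomial time, without knowing $K$, $\lambda$ or which series are sound. We prove a matching lower bound. For fixed $K$ and $\lambda\asymp p^\alpha$, consistent forecasting is therefore possible when
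$$r_p(1-\alpha)<3/2\quad\text{and}\quad r_p(1-2\alpha)<1,\tag{2}$$
and no linear rule is uniformly consistent when either inequality is strictly reversed. We also show that PCR, ridge regression and partial least squares cannot attain (1), however they are tuned.

Three lines of work bear on these results. The first is the theory of PCR and weak factors, including Bai and Ng (2006, 2023), Bing et al. (2021), Hucker and Wahl (2023), Boot and Keijsers (2025), Kim et al. (2026) and Zhao (2026). Those guarantees depend on the spectrum of the whole panel, which here is restricted only by the variance bound.

The second concerns screening and rescaling predictors, as in Bair et al. (2006), Bai and Ng (2008), Huang et al. (2022), Giglio, Xiu and Zhang (2023) and Hounyo and Li (2026). The last two are closest in aim. They allow the factors to be pervasive on a subset only, but keep a factor model with a fixed number of factors for all series.

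The third is list-decodable estimation, where most data points may be outliers (Charikar, Steinhardt and Valiant, 2017; Diakonikolas, Kane and Stewart, 2018; Raghavendra and Yau, 2020). Filtering until few large eigenvalues remain comes from Diakonikolas et al. (2021), and the use of a logarithmic matrix power from Diakonikolas et al. (2022). Those methods use a single sample covariance matrix, whose noise eigenvalues here are of order $1+p/T$. Region (2) includes factors far below that level. To reach them we combine the cross-data matrix of Yata and Aoshima (2010) with products of independent covariance estimates, in the spirit of Kong and Valiant (2017). Our main lower bound uses moment matching, as in Cai and Low (2011).

Section 2 gives the assumptions and the procedure. Section 3 states the upper and lower bounds, and Section 4 proves the upper bound. Section 5 considers panels in which the share of sound series vanishes. Section 6 concludes, and the appendix contains the other proofs.

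## 2 Notation, Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The $i$-th largest eigenvalue of $M$ is $\lambda_i(M)$, and $M_A$ is its principal submatrix on $A$. We set $\Sigma=\mathbb E X_tX_t'$. The letters $c$ and $C$ denote positive constants that may change between lines. They, and the meaning of "$T$ sufficiently large", never depend on $p$, $K$, $\lambda$ or $\gamma$.

**Assumption 1 (Distribution).** *We have $\mathbb EX_{it}^2\le1$ for all $i$. For a constant $C_Z$, $\|Y_t\|_{\psi_2}\le C_Z$ and $\|a'X_t\|_{\psi_2}\le C_Z\|a'X_t\|_{L_2}$ for all $a\in\mathbb R^p$.*

**Assumption 2 (Dependence).** *The process $\{(Y_t,X_t')'\}$ is strictly stationary, with β-mixing coefficients $\beta(l)\le\exp(-C_\beta l)$ for a constant $C_\beta>0$.*

Apart from the variance bound, these are the light-tail and mixing conditions of Brownlees et al. (2024).

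**Assumption 3 (Factors).** *There are a set $S\subset\{1,\dots,p\}$ and factors $F_t\in\mathbb R^K$ with $\mathbb EF_tF_t'=I_K$ such that*
$$X_{it}=b_i'F_t+u_{it},\qquad i\in S.$$
*(i) The vector $u_t=(u_{it})_{i\in S}$ satisfies $\|\mathbb Eu_tu_t'\|\le C_u$ for a constant $C_u$.*

*(ii) For some $\lambda>0$ and $\gamma\in(0,1)$, we have $\sum_{i\in S\setminus D}b_ib_i'\succeq\lambda I_K$ whenever $|D|\le\gamma p$.*

We call the series in $S$ *sound*. The others may have any number of factors of their own and may be correlated with both $F_t$ and $u_t$. Part (i) implies $\lambda_{K+1}(\Sigma_S)\le C_u$. Part (ii) is a quantitative row deletion condition, related to that of Anderson and Rubin (1956). It holds with fixed $\gamma$ for strong factors with bounded loadings, and for finitely many weak factors with evenly spread loadings. Sparse loadings require $\gamma\to0$. Our upper bound covers that case too, but we do not claim that it is optimal there.

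**Assumption 4 (Dimensions).** *We have $p\le T^{r_p}$ for a constant $r_p$.*

We use two standard results.

**(F1)** Under Assumption 2, the joint law of the observations at times $L,2L,\dots\le T$ is within total variation distance $T\beta(L)$ of that of an i.i.d. sample (Yu, 1994).

**(F2)** Let $\xi$ be a linear image of $X_t$ with covariance $M$, where $\|M\|\le1$ and $\operatorname{tr}M\le d$. The sample second moment matrix of $N\ge d\ge1$ independent copies is within $C\sqrt{d/N}$ of $M$ in spectral norm with probability at least $1-e^{-d}$ (Koltchinskii and Lounici, 2017, Theorem 9).

We now define filtered PCR. Let $L$ be the smallest even integer above $\log T\log\log T$, and put
$$N=\lfloor T/(2L^6)\rfloor,\qquad n=\lfloor N/L^3\rfloor,\qquad \nu_j=p\,2^{-(j-1)/L}.$$
Keep every $L$-th observation and form $2L^5$ blocks of $N$ observations. For each power of two $m\le n/L^2$, set $d_2=n$, $d_L=m$ and $A_1=\{1,\dots,p\}$. Then run the following steps in rounds $j=1,\dots,L^2$.

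1. *Extraction.* Let $\mathbf X_1$ be the data matrix of the series in $A_j$ on one new block, with observations in rows. Let $\mathbf X_2$ be the corresponding matrix on $L^3$ further blocks. Let $\mathbf U$ contain the leading $jm$ left singular vectors of $\mathbf X_1\mathbf X_2'$. The indices are $\widehat P_t=\mathbf U'\mathbf X_1X_{A_j,t}$.
2. *Scoring.* On a new block, regress the series in $A_j$ on the indices and form the sample second moment matrix $\widehat\Omega$ of the residuals. For $r\in\{2,L\}$, multiply $r$ such matrices from different blocks. The score $\hat s_{i,r}$ is the median of the $i$-th diagonal entry over $L+1$ such products, all using different blocks.
3. *Deletion.* Let $A_{j+1}$ contain those $i\in A_j$ with $\hat s_{i,r}\le d_r\nu_j^r/(64p)$ for both values of $r$.

Runs with different $m$ share the same blocks. On one further block, regress $Y_t$ on the indices of each pair $(m,j)$. Each regression gives a linear rule in $X_t$. Among these rules and the zero rule, $\hat\theta$ is the one with the smallest empirical risk on a final block. For large $T$ there are enough blocks, and the running time is polynomial in $p$ and $T$.

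## 3 Performance of Filtered Principal Component Regression

Our main result is the following oracle inequality.

**Theorem 1.** *Let Assumptions 1–4 hold, and fix $\eta>0$ and $C_\vartheta>0$. For all $T$ sufficiently large and each $\vartheta\in\mathbb R^K$ with $\|\vartheta\|\le C_\vartheta$,*
$$R(\hat\theta)-R^*\le2\|X_t'\theta^*-F_t'\vartheta\|_{L_2}^2+(\log T)^{14}\,\psi(K/\gamma,\gamma\lambda)$$
*with probability at least $1-T^{-\eta}$.*

The first term is an approximation error. Suppose that $Y_t-F_t'\vartheta$ is uncorrelated with $X_t$, and define
$$\mathcal L(\theta)=\|X_t'\theta-F_t'\vartheta\|_{L_2}^2 .$$
Then $X_t'\theta^*$ is the projection of $F_t'\vartheta$ on the predictors, so $\mathcal L(\theta)=R(\theta)-R^*+\mathcal L(\theta^*)$. Also $\mathcal L(\theta^*)\le C/\lambda$ by (7) below. Hence, with the same probability,
$$\mathcal L(\hat\theta)\le2(\log T)^{14}\,\psi(K/\gamma,\gamma\lambda).\tag{3}$$

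For fixed $\gamma$, the bound (3) is optimal up to the logarithmic factor. For $\epsilon\in(0,1/4]$, let $\mathcal P_\epsilon$ be the class of i.i.d. Gaussian laws with $\mathbb EX_{it}^2\le1$ such that:

- Assumption 3 holds with at most $K$ factors, strength $\lambda$, $\gamma=1/4$ and $|S|\ge(1-\epsilon)p$;
- the errors $u_{it}$, $i\in S$, are independent $\mathcal N(0,1/2)$ variables, independent of $F_t$;
- $Y_t=F_t'\vartheta+\varepsilon_t$, where $\|\vartheta\|\le2$ and $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $(X_t,F_t)$.

**Theorem 2.** *Fix $\epsilon\in(0,1/4]$ and let Assumption 4 hold. Suppose $1\le\lambda\le c_0p/K$, where $c_0$ is a small absolute constant. For $T$ sufficiently large and every estimator $\tilde\theta$, there is a law in $\mathcal P_\epsilon$ under which*
$$\mathcal L(\tilde\theta)\ge c\min\Big\{1,\ \frac KT+\frac1\lambda+\frac1\lambda\sqrt{\frac pT}+\frac{(p/\lambda)^{2/3}}{T(\log T)^2}\Big\}$$
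*with probability at least $1/4$. The constant $c$ depends only on $\epsilon$ and $r_p$.*

The variance bound already forces $\lambda\le p/K$ in this class, so the upper restriction on $\lambda$ concerns only a constant.

Call an estimator *equivariant* if replacing every $X_t$ by $OX_t$, for an orthogonal matrix $O$, replaces $\tilde\theta$ by $O\tilde\theta$. PCR, ridge regression and partial least squares, applied to the series as given, are equivariant. They remain so when tuned by cross-validation or by any rule based on the sample eigenvalues.

**Theorem 3.** *In the setting of Theorem 2, let $p\ge T$. There is a law in $\mathcal P_\epsilon$ under which every equivariant estimator satisfies*
$$\mathcal L(\tilde\theta)\ge c\min\{1,\sqrt{p/(\lambda T)}\}$$
*with probability at least $1/4$.*

We draw three consequences for fixed $\gamma$.

First, contamination costs only logarithmic factors in the classical regimes. If $p\le T$, then $\psi\asymp K/T+1/\lambda$. If $\lambda\asymp p$, then $\psi\asymp K/T+1/p$, the rate of Bai and Ng (2006) for a clean panel. With one strong factor and $p=T$, filtered PCR attains $T^{-1}$ up to logarithms, whereas equivariant methods cannot guarantee better than $T^{-1/2}$.

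Second, the boundary $r_p(1-\alpha)=1$ is a real limit for equivariant methods in contaminated panels, by Theorem 3. Theorems 1 and 2 show that the limit for general estimators is (2).

Third, the threshold $\lambda\approx p/T^{3/2}$ is caused by contamination. If all series are sound, Proposition 1 below applies directly with $k=K$ and $\nu=C_u(1+\sqrt{p/n})$. For fixed $K$, consistency then needs only $\lambda\gg1+\sqrt{p/T}$, up to logarithms. The last term in (1) arises because unsound series can hide the relevant direction among about $(p/\lambda)^{2/3}$ others without being individually recognizable.

## 4 Proof of Main Result

By (F1), we may treat the retained observations as i.i.d. Say that an event holds *with high probability* if it fails with probability at most $e^{-cL}$. Since $L/\log T\to\infty$, polynomially many such events hold jointly with probability at least $1-T^{-\eta}$ for large $T$. Each step is analyzed conditionally on the blocks used before it.

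The proof uses three propositions, proved in the appendix. The first two are stated under Assumption 1 and for $T$ sufficiently large. The first shows that extraction needs control only of the *squared* residual eigenvalues.

**Proposition 1.** *Let $A$ be a fixed set and $k\le n$. Suppose $\lambda_{k+1}(\Sigma_A)\le\nu$ and $\sum_{i>k}\lambda_i(\Sigma_A)^2\le n\nu^2$. Extract $k$ indices from $A$ as in Step 1. Let $\Omega$ be the covariance matrix of the residual from the population regression of $X_{A,t}$ on these indices. Then $\|\Omega\|\le(1+1/L)\nu$ with high probability.*

The second shows that regression within a block introduces only a small relative bias, however strong the removed factors are.

**Proposition 2.** *Fix at most $n$ indices. Let $\Omega$ be the population residual covariance matrix, let $\widehat\Omega$ be as in Step 2, and put $\overline\Omega=\mathbb E\widehat\Omega$. Then*
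$$\overline\Omega\preceq\Omega\preceq(1+1/L)\overline\Omega,\qquad \operatorname{Var}(a'\widehat\Omega b)\le\frac CN(a'\overline\Omega a)(b'\overline\Omega b)\quad\text{for all }a,b.$$

The third controls the scores. Its main feature is that the total error involves $\sqrt{\operatorname{tr}B^r}$, which can be much smaller than $\sqrt{\operatorname{tr}B^2}$.

**Proposition 3.** *Let $0\preceq B\preceq I$ have dimension at most $p$, and write $D_l=\operatorname{tr}B^l$. Let $\widehat B_1,\widehat B_2,\dots$ be i.i.d. symmetric matrices with mean $B$ and $\operatorname{Var}(a'\widehat B_1b)\le\zeta(a'Ba)(b'Bb)$ for all $a,b$. Let $r$ be even, with $r=2$ or $2^{r/2-1}\ge p$, and suppose $2\zeta rD_2\le1$. Then there are numbers $\rho_i\ge0$ with*
$$\sum_i\rho_i\le3\zeta rD_1\sqrt{\max(1,D_r)}$$
*such that, for each $i$, with probability at least $3/4$,*
$$\big|(\widehat B_1\cdots\widehat B_r)_{ii}-(B^r)_{ii}\big|\le\tfrac12(B^r)_{ii}+6\rho_i .$$

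**Choice of the run.** Let $C_1$ be a large constant. Let $m$ be the smallest power of two above
$$C_1L^2K/\gamma+(p/(\gamma\lambda))^{2/3},$$
and put
$$\nu_*=\frac{C_1L^4}{\gamma}\Big(1+\sqrt{\frac pN}+\frac p{N\sqrt m}\Big).$$
Assume for now that $m\le n/L^2$, so that this run exists. Let $j_*$ be the first round with $\nu_j\le\nu_*$. Then $j_*\le L\log_2p+2\le L^2$.

We show by induction that, with high probability, for all $j\le j_*$,
$$\sum_{i>(j-1)m}\lambda_i(\Sigma_{A_j})^r\le d_r\nu_j^r,\qquad r\in\{2,L\},\tag{4}$$
and that each round before $j_*$ deletes at most $\gamma p/L^2$ sound series. For $j=1$, (4) follows from $\operatorname{tr}\Sigma\le p$.

**Accuracy of the scores.** Suppose (4) holds in round $j$, and write $A=A_j$, $\nu=\nu_j$ and $k=jm$. The case $r=L$ gives $\lambda_{k+1}(\Sigma_A)\le\nu$. Proposition 1 therefore yields $\|\Omega\|\le\bar\nu:=(1+1/L)\nu$.

Let $j<j_*$ and set $B=\overline\Omega/\bar\nu$. Since $\overline\Omega\preceq\Omega\preceq\Sigma_A$, we have $\lambda_i(B)\le\min\{1,\lambda_i(\Sigma_A)/\nu\}$. Thus
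$$D_1\le p/\nu,\qquad D_2\le2n,\qquad D_L\le L^2m.$$
By Proposition 2, Proposition 3 applies with $\zeta=C/N$. Write $s_{i,r}=(B^r)_{ii}$. Hoeffding's inequality for the median shows that, with high probability, for all $i$ and both $r$,
$$|\hat s_{i,r}/\bar\nu^r-s_{i,r}|\le\tfrac12s_{i,r}+6\rho_{i,r},\qquad \frac1{d_r}\sum_i\rho_{i,r}\le\frac{CL^2p}{N\nu\sqrt m}\le\frac{C\gamma}{C_1L^2}.\tag{5}$$

**The spectrum shrinks.** Write $A'=A_{j+1}$. By (5), every $i\in A'$ has $s_{i,r}\le d_r/(32p)+12\rho_{i,r}$. Applying Jensen's inequality $(x'Bx)^r\le x'B^rx$ to an orthonormal eigenbasis of $B_{A'}$ gives
$$\operatorname{tr}\big((B_{A'})^r\big)\le\sum_{i\in A'}s_{i,r}\le d_r/16 .$$
The matrix $\Sigma_{A'}-\Omega_{A'}$ has rank at most $k$, and $\Omega\preceq(1+1/L)^2\nu B$. Hence
$$\sum_{i>k}\lambda_i(\Sigma_{A'})^r\le\operatorname{tr}\big((\Omega_{A'})^r\big)\le e^2\nu^rd_r/16\le d_r\nu^r/2\le d_r\nu_{j+1}^r .$$
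This is (4) for round $j+1$.

**Few sound series are deleted.** Let $\Pi$ be the coordinate projection on $S\cap A$, and put $H=B^{1/2}\Pi B^{1/2}$. The nonzero eigenvalues of $H$ are those of $B_{S\cap A}$. They are at most one, and all but $K$ of them are at most $C_u/\nu$. By Hölder's inequality,
$$\sum_{i\in S\cap A}s_{i,r}=\operatorname{tr}(HB^{r-1})\le K+\frac{C_u}\nu D_{r-1}\le K+\frac{C_u}{\nu}p^{1/r}D_r^{1-1/r}.\tag{6}$$
A series deleted at order $r$ satisfies $\frac32s_{i,r}+6\rho_{i,r}>d_r/(64ep)$. We use (5), (6), $p^{1/L}\le2$ and $m\le n$. The number of sound series deleted in this round is at most
$$Cp\Big[\frac Km+\frac{L^2}\nu\Big(1+\sqrt{\frac pN}+\frac p{N\sqrt m}\Big)\Big]\le\frac{2C\gamma p}{C_1L^2}.$$
Taking $C_1\ge2C$ completes the induction.

**The indices approximate the factors.** Let $S'=S\cap A_{j_*}$, and let $\mathbf B$ have rows $b_i'$, $i\in S'$. At most $\gamma p$ sound series have been deleted, so $\mathbf B'\mathbf B\succeq\lambda I_K$. The vector $a=\mathbf B(\mathbf B'\mathbf B)^{-1}\vartheta$, extended by zeros, satisfies
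$$\|a\|^2\le\|\vartheta\|^2/\lambda,\qquad \|a'X_t-F_t'\vartheta\|_{L_2}^2\le C_u\|\vartheta\|^2/\lambda.\tag{7}$$
Let $V$ be the span in $L_2$ of the indices of round $j_*$. By (4) and Proposition 1, the squared distance from $a'X_t$ to $V$ is $a'\Omega a\le2\nu_*\|a\|^2$. The squared distance from $F_t'\vartheta$ to $V$ is therefore at most $C\nu_*/\lambda$.

**Regression and selection.** Write $\mathcal E(\theta)=R(\theta)-R^*$ and $\psi_\gamma=\psi(K/\gamma,\gamma\lambda)$. Take an orthonormal basis of $V$, which has at most $L^2m$ elements. On the regression block, its sample second moment matrix is at least $I/2$ with high probability, by (F2). By Bernstein's inequality, each sample cross moment between a basis element and the population regression error is at most $C\sqrt{L/N}$ in absolute value. The fitted rule $\theta_V$ thus satisfies
$$\begin{aligned}\mathcal E(\theta_V)&\le\tfrac32\|X_t'\theta^*-F_t'\vartheta\|_{L_2}^2+C\nu_*/\lambda+CL^3m/N\\&\le\tfrac32\|X_t'\theta^*-F_t'\vartheta\|_{L_2}^2+CL^{11}\psi_\gamma .\end{aligned}$$
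If instead $m>n/L^2$, then $\psi_\gamma\ge cL^{-13}$, and the zero rule satisfies $\mathcal E(0)\le CL^{13}\psi_\gamma$.

Let $\widehat{\mathcal E}(\theta)$ be the empirical risk of $\theta$ minus that of $\theta^*$ on the final block. Apply Bernstein's inequality to its quadratic and linear parts in $\theta-\theta^*$. With high probability, for all candidate rules,
$$|\widehat{\mathcal E}-\mathcal E|\le C(\mathcal E+\sqrt{\mathcal E})\sqrt{L/N}\le\mathcal E/10+CL/N.$$
Therefore $\mathcal E(\hat\theta)\le\frac{11}9\min\mathcal E+CL/N$, where the minimum is over the candidates. Since $\frac{11}9\cdot\frac32<2$ and $CL^{13}\le(\log T)^{14}$ for large $T$, Theorem 1 follows. ∎

## 5 Performance When the Share of Sound Series Vanishes

The bound (3) still gives the rate (1) up to logarithms when $1/\gamma$ is a power of $\log T$. This range cannot be enlarged in general, even for an exact model with one strong factor.

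Let $\mathcal Q$ be the class of i.i.d. Gaussian laws with $\mathbb EX_{it}^2\le1$ and the following structure. For some $S$ with $T/2\le|S|\le T$ and some $b\ge1/2$, we have $X_{it}=bF_t+u_{it}$ for $i\in S$. These errors are independent $\mathcal N(0,1/4)$ variables, independent of $F_t\sim\mathcal N(0,1)$. The target is as in $\mathcal P_\epsilon$.

**Theorem 4.** *Fix an integer $a\ge1$ and let $T$ be sufficiently large. If $p\ge T(\log T)^{(a+1)^2}$, then for every estimator $\tilde\theta$ there is a law in $\mathcal Q$ under which*
$$\mathcal L(\tilde\theta)\ge c(\log T)^a/T$$
*with probability at least $1/2$. If $p\ge T^2$, the right side may be replaced by $c\,2^{\frac12\sqrt{\log_2T}}/T$.*

For $T\le p\le T^{r_p}$, apply (3) with $\gamma=T/(4p)$ and $\lambda=T/16$. This gives the upper bound $C(\log T)^{14}(p/T)^{3/2}/T$ on $\mathcal Q$. In this class, the rate $1/T$ is thus attainable up to a power of $\log T$ if and only if $p/T$ is bounded by a power of $\log T$.

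The proof builds a panel from a Reed–Muller code. Barak et al. (2015) use these codes in a related way to construct graphs with many large eigenvalues.

## 6 Conclusions

With light tails and loadings spread over a fixed share of the panel, the minimax rate for linear forecasting rules under contamination is (1), up to logarithmic factors, and it is attainable in polynomial time. When $p\le T$ or the factors are strong, the loss in rate caused by unsuitable series can be removed by changing the method. In very wide panels with weak factors, part of the loss is unavoidable.

We have not optimized the logarithmic factors, and the sample splitting is far too wasteful for typical macroeconomic sample sizes. Heavy tails and the exact rate for polynomially small $\gamma$ are not settled here.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Write $\Sigma$ for $\Sigma_A$. Put $\Phi=\Sigma^{1/2}\mathbf X_1'/\sqrt N$ and $\kappa=CL^{-3/2}$. The vector $(\Sigma^2+\nu^2I)^{-1/2}\Sigma^{1/2}X_{A,t}$ has covariance $\Sigma^2(\Sigma^2+\nu^2I)^{-1}$. This matrix has norm at most one and trace at most $k+n\le2n$. By (F2), with high probability,
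$$-\kappa(\Sigma^2+\nu^2I)\preceq\Phi\Phi'-\Sigma^2\preceq\kappa(\Sigma^2+\nu^2I).\tag{A.1}$$
In particular $\lambda_{k+1}(\Phi'\Phi)\le(1+2\kappa)\nu^2$.

Given $\mathbf X_1$, the vector $\mathbf X_1X_{A,t}/\sqrt N\in\mathbb R^N$ has covariance $\Phi'\Phi$. Let $\widehat M$ be its sample second moment matrix on the $L^3N$ observations in $\mathbf X_2$. Whitening on the range and applying (F2) gives
$$(1-\kappa)\Phi'\Phi\preceq\widehat M\preceq(1+\kappa)\Phi'\Phi .$$
The columns of $\mathbf U$ are leading eigenvectors of $\widehat M$. If $\mathbf U_\perp$ completes them to an orthonormal basis, then
$$\|\Phi\mathbf U_\perp\|^2\le\lambda_{k+1}(\widehat M)/(1-\kappa)\le(1+C\kappa)\nu^2 .$$

Under the isometry $a'X_{A,t}\mapsto\Sigma^{1/2}a$, the indices span the range of $\Phi\mathbf U$. Let $Q$ project on its orthogonal complement, so that $\Omega=\Sigma^{1/2}Q\Sigma^{1/2}$ and $\|Q\Phi\|\le\|\Phi\mathbf U_\perp\|$. By (A.1),
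$$(1-\kappa)\|Q\Sigma\|^2\le\|Q\Phi\|^2+\kappa\nu^2\le(1+C\kappa)\nu^2 .$$
Finally, $\|\Omega\|=\|Q\Sigma Q\|\le\|Q\Sigma\|$ and $\kappa=o(1/L)$. ∎

### A.2 Proof of Proposition 2

Let $Z_t$ be an orthonormal basis of the span of the indices. Fix $a$ with $a'\Omega a=1$, and let $y_t$ be the population residual of $a'X_{A,t}$. Then $Na'\widehat\Omega a$ is the residual sum of squares, RSS, from regressing the block vector $\mathbf y$ on the block matrix $\mathbf Z$. If $a'\Omega a=0$, then $\widehat\Omega a=0$ almost surely and there is nothing to prove.

By (F2) with $d=cN$, the event $\mathbf Z'\mathbf Z\succeq NI/2$ fails with probability at most $e^{-cN}$. Since $\mathbb EZ_ty_t=0$,
$$0\le N-\mathbb E\,\mathrm{RSS}\le\frac2N\mathbb E\|\mathbf Z'\mathbf y\|^2+CNe^{-cN/2}\le Cn .$$
As $n/N\le L^{-3}$, this proves the claim about $\overline\Omega$.

Let $\mathrm{RSS}_{-t}$ and $\hat b_{-t}$ be the residual sum of squares and coefficient vector with observation $t$ omitted. Then
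$$0\le\mathrm{RSS}-\mathrm{RSS}_{-t}\le\min\{(y_t-Z_t'\hat b_{-t})^2,\ \|\mathbf y\|^2\}.$$
On the event $\mathbf Z_{-t}'\mathbf Z_{-t}\succeq NI/2$, we have $\|\hat b_{-t}\|^2\le2\|\mathbf y_{-t}\|^2/N$. Observation $t$ is independent of the others, so the first term in the minimum has bounded second moment on this event. The complement contributes at most $CN^2e^{-cN/2}$.

The Efron–Stein inequality now gives $\operatorname{Var}(\mathrm{RSS})\le CN$. By scaling, $\operatorname{Var}(a'\widehat\Omega a)\le C(a'\Omega a)^2/N$ for every $a$. The bilinear bound follows by normalizing $a'\Omega a=b'\Omega b=1$, polarizing, and using $\Omega\preceq2\overline\Omega$. ∎

### A.3 Proof of Proposition 3

Assume $B\ne0$ and put $k=r/2$. Fix $i$, let $e_i$ be the coordinate vector, and define
$$v_l=\widehat B_l\cdots\widehat B_1e_i,\qquad\Gamma_l=\operatorname{Cov}(v_l),\qquad w_{i,l}=\mathbb E\,v_l'Bv_l .$$
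Set $\rho_i=\|\Gamma_k\|_F$ and $s_i=(B^r)_{ii}=\|\mathbb Ev_k\|^2$. The entry $(\widehat B_1\cdots\widehat B_r)_{ii}$ is the inner product of two independent copies of $v_k$. It has mean $s_i$ and variance at most $2s_i\rho_i+\rho_i^2$. By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$2\sqrt{2s_i\rho_i+\rho_i^2}\le s_i/2+6\rho_i.$$

It remains to bound $\sum_i\rho_i$. Conditioning on $v_l$ gives $\Gamma_{l+1}\preceq B\Gamma_lB+\zeta w_{i,l}B$, so
$$\Gamma_l\preceq\zeta\sum_{j<l}w_{i,j}B^{2(l-j)-1}.$$
With $W_l=\sum_iw_{i,l}$, it follows that
$$W_l\le D_{2l+1}+\zeta\sum_{j<l}W_jD_{2(l-j)},\qquad\sum_i\rho_i\le\zeta\sum_{l<k}W_l\sqrt{D_{4(k-l)-2}}.\tag{A.2}$$
For $k=1$, the second bound is $\zeta D_1\sqrt{D_2}$, as required.

For $k\ge2$, put $\omega=\max\{1/2,(D_{2k}/D_2)^{1/(k-1)}\}\le1$. Hölder's inequality gives
$$D_{2j}\le D_2\omega^{j-1}\le2D_2\omega^j,\qquad1\le j\le k.$$
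The sequence $D_l$ is nonincreasing, so also $D_{2l+1}\le2D_1\omega^l$ for $0\le l<k$. Since $4\zeta kD_2\le1$, induction in (A.2) yields $W_l\le4D_1\omega^l$.

For $l<k$, put $j=\min\{2(k-l)-1,k\}$. Then $D_{4(k-l)-2}\le2D_2\omega^j$ and $l+j/2\ge k/2$. Therefore
$$\sum_i\rho_i\le4\zeta kD_1\sqrt{2D_2\omega^k}.$$
The claim follows because $D_2\omega^{k}\le D_2\omega^{k-1}=\max\{2^{1-k}D_2,D_r\}\le\max\{1,D_r\}$. ∎

### A.4 Proof of Theorem 2

Constants may now depend on $\epsilon$. We use the following standard consequence of Fano's and Le Cam's inequalities (Tsybakov, 2009, Chapter 2).

**(F3)** Suppose we have $T$ i.i.d. observations of $(G_t,\sqrt\delta\,v'G_t+\varepsilon_t)$, where $G_t\sim\mathcal N(0,I_m)$ and $\varepsilon_t\sim\mathcal N(0,1)$ are independent. There is an absolute constant $c_1\in(0,1)$ such that, if $\delta\le c_1m/T$, every randomized estimator of $\sqrt\delta v$ has error at least $\sqrt\delta/4$ with probability at least $1/3$, for some unit vector $v$.

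It suffices to establish the four terms separately, each truncated at one.

**The term $K/T$.** Draw $b_1,\dots,b_p$ uniformly from the sphere of radius $2^{-1/2}$ in $\mathbb R^K$. For each unit $x$, we have $|x'b_i|\ge c/\sqrt K$ with probability at least $3/4$. Slabs have VC dimension $O(K)$, and $p\ge K/c_0$. There is therefore a realization in which, for every unit $x$, at least half of the loadings satisfy this inequality.

Fix these loadings and let all series be sound. Assumption 3(ii) holds for small $c_0$. If $\mathbf B$ is the loading matrix, then $\mathcal L(\theta)\ge\|\mathbf B'\theta-\vartheta\|^2$. Apply (F3) with $m=K$ and $\delta=\min(1,c_1K/T)$.

For the other terms, put $a^2=2\lambda/p\le1/4$ and consider
$$X_{it}=aG_{0t}+\ell_i'G_t+u_{it},\qquad Y_t=G_{0t}+\sqrt\delta\,v'G_t+\varepsilon_t .\tag{A.3}$$
Here $(G_{0t},G_t')'\sim\mathcal N(0,I_{m+1})$, all $u_{it}$ are independent $\mathcal N(0,1/2)$, $\|v\|=1$ and $0\le\delta\le1$. Write $h=a\sqrt\delta$. The series with $\ell_i=hv$ are sound, with factor $(G_{0t}+\sqrt\delta v'G_t)/\sqrt{1+\delta}$. The law belongs to $\mathcal P_\epsilon$ if there are at least $(1-\epsilon)p$ such series and $\max_i\|\ell_i\|\le1/2$. If $\Lambda$ has rows $\ell_i'$, then
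$$\mathcal L(\theta)=(a\mathbf 1'\theta-1)^2+\|\Lambda'\theta-\sqrt\delta v\|^2+\|\theta\|^2/2 .\tag{A.4}$$

**The term $1/\lambda$.** Take $\delta=0$ and $\Lambda=0$. The minimum of (A.4) is $1/(1+4\lambda)$. If $p<T$, this dominates the two remaining terms up to a constant. Assume from now on that $p\ge T$.

**The term $\sqrt{p/T}/\lambda$.** Take $m=v=1$ and $\delta=c\min\{1,\sqrt{p/T}/\lambda\}$, so that $h^2\le2c/\sqrt{pT}$. Let $\ell_i=h\xi_i$ with independent $\xi_i$, equal to $1$ with probability $1-\epsilon/2$ and to $1-2/\epsilon$ otherwise. Then $\mathbb E\xi_i=0$, and the resulting law is in $\mathcal P_\epsilon$ with probability $1-o(1)$.

Condition on the data and on the training values of $G_{0t}$ and $G_t$. The $\xi_i$ remain independent; let $\bar\xi_i$ be their conditional means. The expected Kullback–Leibler divergence between the two possible laws of series $i$ is at most $CTh^2$. This bounds the mutual information, so Pinsker's inequality gives $\mathbb E\bar\xi_i^2\le CTh^2$. Consequently, reading $0/0$ as zero,
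$$\mathbb E\frac{(h\xi'\tilde\theta)^2}{\|\tilde\theta\|^2}\le h^2(\mathbb E\|\bar\xi\|^2+C)\le CpTh^4+Ch^2\le\frac12$$
for small $c$. With probability at least $1/2$, we thus have $|h\xi'\tilde\theta|\le\|\tilde\theta\|$. On this event (A.4) gives
$$\mathcal L(\tilde\theta)\ge\min_x\{(x-\sqrt\delta)^2+x^2/2\}=\delta/3.$$
Averaging over $\xi$ shows that some law in $\mathcal P_\epsilon$ has the required property.

**The last term.** We first construct loadings that conceal $v$ almost perfectly. Let $\varphi^\sigma$ denote $\mathcal N(0,\sigma^2I_m)$.

**Lemma A.1.** *Let $\pi\in(0,1)$, let $k\ge2$ be an integer, and suppose $h^2\le c_\pi\sigma^2/(k^3\sqrt m)$ for a small constant $c_\pi$. There are probability measures $Q_0$ and $Q_v$, one for each unit $v\in\mathbb R^m$, such that*
$$\big\|[(1-\pi)\delta_{hv}+\pi Q_v]*\varphi^\sigma-[(1-\pi)\delta_0+\pi Q_0]*\varphi^\sigma\big\|_{1}\le C_\pi4^{-k}.$$
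*Here $\delta_x$ is the point mass at $x$. Moreover, $Q_v$ is at most $C_\pi$ times a mixture of Gaussian laws with mean $0$ or $hv$ and covariance at most $\sigma^2m^{-1/2}I_m$.*

*Proof.* By scaling, take $\sigma=1$, and put $\tau=1/(8\sqrt m)$. For complex $|z|\le4$, let $w=1+z\tau$ and
$$g_z(x)=(2\pi_0w)^{-m/2}\exp(-\|x\|^2/(2w)),$$
where $\pi_0=3.14159\ldots$ Direct integration gives
$$\|g_z\|_1=(|w|/\operatorname{Re}w)^{m/2}\le(1+1/m)^{m/4}\le2 .$$
By Cauchy's formula, the $j$-th Taylor coefficient of $z\mapsto g_z$ has $L_1$ norm at most $2\cdot4^{-j}$. The remainder after degree $k$ therefore has norm at most $4^{-k}$ for $z\in[0,1]$.

Let $z_0,\dots,z_k$ be the Chebyshev extrema on $[k^{-2},1]$. Lagrange interpolation gives numbers $a_l$ with $P(0)=\sum_la_lP(z_l)$ for all polynomials of degree at most $k$. Their signs alternate. With $\mathsf T_k$ the Chebyshev polynomial,
$$\sum_l|a_l|=\mathsf T_k\Big(\frac{1+k^{-2}}{1-k^{-2}}\Big)\le\Big(\frac{k+1}{k-1}\Big)^k\le9 .$$
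It follows that
$$\Big\|g_0-\sum_la_lg_{z_l}\Big\|_1\le9\cdot4^{-k}.\tag{A.5}$$

Write $N_l^\mu=\mathcal N(\mu,z_l\tau I_m)$ and define
$$Q_0=\frac{\sum_l|a_l|N_l^0}{\sum_l|a_l|},\qquad\widetilde Q_v=Q_0-\frac{1-\pi}\pi\sum_la_l(N_l^{hv}-N_l^0).$$
The signed measure $\widetilde Q_v$ has mass one. By (A.5) and its translate by $hv$, it satisfies the claimed inequality with right side $18\cdot4^{-k}$.

The $l$-th component of $\widetilde Q_v$ is nonnegative wherever $|dN_l^{hv}/dN_l^0-1|\le\pi/9$. Under either measure, the log likelihood ratio is Gaussian with variance $h^2/(z_l\tau)\le8c_\pi/k$, and its mean is half this variance in absolute value. For small $c_\pi$, the exceptional set has probability at most $4^{-k}$ under both measures. The negative part of $\widetilde Q_v$ therefore has mass at most $C_\pi4^{-k}$. Take $Q_v$ to be its normalized positive part. ∎

Put $\sigma^2=1/(20T)$ and $k=\lceil\log_2p\rceil$, and let
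$$m=\big\lfloor\min\{T,(p/\lambda)^{2/3}/k^2\}\big\rfloor,\qquad\delta=cm/T .$$
If $m=0$, the term $K/T$ already gives the claim. Otherwise $h^2=2\lambda\delta/p$ satisfies the condition of Lemma A.1 with $\pi=\epsilon/2$, provided $c$ is small. Draw the $\ell_i$ independently from $(1-\pi)\delta_{hv}+\pi Q_v$. Binomial and Gaussian tail bounds show that (A.3) belongs to $\mathcal P_\epsilon$ with probability $1-o(1)$, uniformly in $v$.

Introduce auxiliary observations $\tilde\ell_i=\ell_i+\mathcal N(0,I_m/(2T))$, with independent noise, and put $\tilde\mu=\sum_i\tilde\theta_i\tilde\ell_i$. Since $m\le T$, Markov's inequality gives $\|\tilde\mu-\Lambda'\tilde\theta\|^2\le10\|\tilde\theta\|^2$ with probability at least $0.95$. On this event, (A.4) implies
$$\|\tilde\mu-\sqrt\delta v\|^2\le40\,\mathcal L(\tilde\theta).\tag{A.6}$$

Let $\mathbf G$ have rows $G_t'$, and stack it above $\sqrt TI_m$ to form $\mathbf H$. With probability $1-o(1)$, $\|\mathbf H\|^2\le10T$. The observations $(X_{it}-aG_{0t})_{t\le T}$ and $\sqrt T\tilde\ell_i$ together have conditional law $\mathcal N(\mathbf H\ell_i,I/2)$. On this event they can be simulated from $W_i\sim\mathcal N(\ell_i,\sigma^2I_m)$, as
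$$\mathbf HW_i+\mathcal N(0,I/2-\sigma^2\mathbf H\mathbf H').$$

The $W_i$ are independent of $(G_{0t},G_t,Y_t)_{t\le T}$. By Lemma A.1, their joint law is within $Cp4^{-k}=o(1)$ in total variation of a law that does not depend on $v$. Up to an $o(1)$ change in probabilities, $\tilde\mu$ is thus a randomized estimator in the experiment (F3).

Combining (F3) and (A.6), for some $v$ we have $\mathcal L(\tilde\theta)\ge\delta/640$ with probability at least $1/3-0.05-o(1)$. Averaging over the loadings gives a law in $\mathcal P_\epsilon$ for which this probability is at least $1/4$. ∎

### A.5 Proof of Theorem 3

Use (A.3) with $o=\lfloor\epsilon p\rfloor$ unsound series, and take
$$m=\lceil c\min\{T,\sqrt{Tp/\lambda}\}\rceil\le o,\qquad\delta=c_1m/T.$$
The first column of $\Lambda$ equals $h$ on the sound series and $-h(p-o)/o$ on the others. The other $m-1$ columns vanish on the sound series. On the unsound series they are distinct nonconstant discrete cosine vectors, scaled to the norm of the first column.

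Then $\Lambda'\mathbf 1=0$ and $\Lambda'\Lambda$ is a multiple of $I_m$. Also
$$\max_i\|\ell_i\|^2\le Cmh^2\le Cm^2\lambda/(pT)\le1/4$$
for small $c$. For $v=e_1$, the law is therefore in $\mathcal P_\epsilon$.

Keep $\Lambda$ fixed and let $v$ vary, defining $\mathcal L$ by (A.4). For every orthogonal $O$ on $\mathbb R^m$, there is an orthogonal $\widetilde O$ on $\mathbb R^p$ with $\widetilde O\Lambda=\Lambda O$ and $\widetilde O\mathbf 1=\mathbf 1$. The map $X_t\mapsto\widetilde OX_t$ carries the model with $v=e_1$ to the model with $v=Oe_1$. For an equivariant estimator, the distribution of $\mathcal L(\tilde\theta)$ is consequently the same for all $v$. Applying (F3) to $\Lambda'\tilde\theta$ gives $\mathcal L(\tilde\theta)\ge\delta/16$ with probability at least $1/3$ at $v=e_1$. ∎

### A.6 Proof of Theorem 4

Suppose that a large prime $q$ and integers $d\ge2$ and $r\le q/2$ satisfy
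$$q^{2d}\le T,\qquad\binom{d+r}r\ge q,\qquad Tq^{r+1}\le p.\tag{A.7}$$
We prove the lower bound $q/(4T)$.

There are at most $q^{2d}$ affine lines in $\mathbb F_q^d$. List each equally often, to obtain a list $l_1,\dots,l_s$ with $T/2\le s\le T$, and fix an affine parametrization $l_i:\mathbb F_q\to\mathbb F_q^d$ of each entry. Let $M$ be the $q^d\times s$ incidence matrix.

Each point lies on $\mu=sq^{1-d}$ listed lines, and all pairs of distinct points lie on the same number of listed lines. If $\Pi$ projects on the complement of the constant vectors, it follows that $0\preceq M'\Pi M\preceq\mu I_s$.

Suppress the time index. Let $G_0$ and $G_{x,y}$, for $x\in\mathbb F_q^d$ and $y\in\mathbb F_q$, be independent standard Gaussian variables. Independently, let $w$ be a centered Gaussian vector with covariance $\frac14(I_s-M'\Pi M/\mu)$. For each $i\le s$ and each univariate polynomial $g$ of degree at most $r$, create the series
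$$X_{i,g}=\frac12G_0+\frac1{2\sqrt\mu}\sum_{z\in\mathbb F_q}G_{l_i(z),g(z)}+w_i .$$
There are $sq^{r+1}\le p$ such series, each with variance at most one. Fill the rest of the panel with independent noise.

For a polynomial $f$ on $\mathbb F_q^d$ of total degree at most $r$, put
$$S_f=\{(i,f\circ l_i):i\le s\},\qquad\overline G_f=q^{-d/2}\sum_xG_{x,f(x)}.$$
Split the vector $(G_{x,f(x)})_x$ into its constant component and its image under $\Pi$. This gives
$$X_{i,f\circ l_i}=\tfrac12\big(G_0+\sqrt{q/s}\,\overline G_f\big)+u_i,$$
where $u\sim\mathcal N(0,I_s/4)$ is independent of $(G_0,\overline G_f)$. Taking $Y=G_0+\sqrt{q/s}\,\overline G_f+\varepsilon$ gives a law in $\mathcal Q$. The law of the predictors is the same for all $f$.

By the Schwartz–Zippel lemma, two distinct polynomials agree on at most a fraction $r/q\le1/2$ of the points. Hence $1\le\|\overline G_f-\overline G_{f'}\|_{L_2}^2\le2$, and a rule with loss below $q/(4s)$ identifies $f$.

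Even if all the variables $G$ are observed, the pairwise Kullback–Leibler divergences of the samples are at most $Tq/s\le2q$. There are at least $q^q$ polynomials. By Fano's inequality, identification fails with probability at least $1/2$ for some $f$. This proves the bound $q/(4T)$.

For the first claim, take a prime $q\in[(\log T)^a,2(\log T)^a]$, $r=a+1$ and $d=\lfloor\log T/(2\log q)\rfloor$. For large $T$, we have $\binom{d+r}r\ge(d/r)^r\ge q$ and $q^{r+1}\le(\log T)^{(a+1)^2}$, so (A.7) holds.

For the second claim, take $d=r=\lfloor\frac12\sqrt{\log_2T}\rfloor$ and a prime $q\in[2^{d-1},2^d]$. Then $\binom{2d}d\ge2^d\ge q$ and $q^{r+1}\le q^{2d}\le\sqrt T$, so (A.7) holds again. ∎
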